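# Asymptotic optimality of the Random Energy Model at the finite temperature decoding threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ gaussian energy levels with equal variances and arbitrary correlations, one of them planted at random by ferromagnetic couplings. This is an arbitrary equal energy code of unrestricted length for the gaussian channel. The magnetization is the mean Gibbs weight of the planted level. For a prescribed magnetization in $(0,1)$ and a growing signal, we find the largest possible $\ln M$ up to $o(1)$ and show that the Random Energy Model attains it. The result is uniform as long as the ratio of the temperature to the Nishimori temperature stays away from $0$ and $\infty$. For nonnegative correlations the comparison is exact at every size. For codes of length $n$ with fixed power or binary symbols, decoded at the Nishimori temperature, we find the optimal $\ln M$ up to $O(1)$. It contains no $\frac12\ln n$ term.

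How much a good choice of code can gain at the threshold of errorless decoding is a basic question for information theory and for the theory of disordered systems. Sourlas [1] identified this threshold with the boundary of the ferromagnetic (FM) phase of Derrida's Random Energy Model (REM) [2]. Finite size corrections on the boundary with the spin glass (SG) phase were studied in [3,4]. Saakian [4] found that for $N$ spins the magnetization follows an error function in a window of width $N^{-1/2}$, and he proposed to look for generalizations of the REM with different corrections. Here we ask whether any correlations between the levels can increase this magnetization.

Much is known at zero temperature, that is, for maximum likelihood decoding. The optimal code size is known through its logarithmic term [5,6], and there are bounds on the constant term [7]. For unrestricted length, Mulgund [8] recently proved that the regular simplex is exactly optimal.

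Finite temperature decoding goes back to Ruján [9], and decoders which sample from the Gibbs measure were studied in [10,11]. At the Nishimori temperature random codes achieve the first two terms of the optimal size [10]. To our knowledge, the best converse at the threshold has been the one inherited from zero temperature. We replace it by the sharp one. It is smaller by a constant on the FM–SG boundary, by a logarithm at the triple point, and by an extensive amount on the paramagnetic boundary.

The model of [4] has the hamiltonian

$$H(\sigma)=-\sum_{|S|=p}\Big[J_0N\tbinom Np^{-1}\xi_S+j_S\Big]\sigma_S ,\qquad \sigma_S=\prod_{i\in S}\sigma_i , \tag{1}$$

where $\xi$ is the planted configuration and the $j_S$ are independent centered gaussians of variance $N/(2\binom Np)$. It is an example of the following general *system*. Take any $M$ unit vectors $\mathbf e_1,\dots,\mathbf e_M$ in any dimension, a uniform index $I$, and an independent standard gaussian vector $g$. For $s,\lambda>0$ put

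$$y=s\,\mathbf e_I+g,\qquad X_j=\mathbf e_j\cdot y,\qquad Z=\sum_je^{\lambda X_j},\qquad m=\Big\langle \frac{e^{\lambda X_I}}{Z}\Big\rangle . \tag{2}$$

Brackets denote the average over all randomness. The quantity $m$ is the magnetization as defined in [4]. It is also the probability that a sample from the Gibbs measure is the transmitted message.

In (1) the vector $\mathbf e_\sigma$ is proportional to $(\sigma_S)_S$, and at inverse temperature $\beta$

$$M=2^N,\qquad s=J_0\sqrt{2N},\qquad \lambda=\beta\sqrt{N/2},\qquad b\equiv\frac\lambda s=\frac{\beta}{2J_0}. \tag{3}$$

The Nishimori line is $b=1$. The REM is the case of orthogonal vectors.

We do not use the $N^{3/2}$ variance of $\ln Z$ reported in [4]. For given $I$ the function $\ln Z$ is $\lambda$-Lipschitz in $g$, so the gaussian Poincaré inequality bounds its variance by $\beta^2N/2$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\gamma$ be Euler's constant. We describe the critical window by two parameters $z$ and $a$:

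$$c=s+z,\qquad e^{a}=M\int_{-\infty}^c\phi(x)e^{\lambda(x-c)}dx=Me^{\lambda^2/2-\lambda c}\,\Phi(c-\lambda). \tag{4}$$

We let $s\to\infty$ with $z$ and $a$ bounded and with $b$ in a compact subset of $(0,\infty)$. Then $M\to\infty$. To prove uniform estimates it is enough to treat sequences of systems along which $z$, $a$ and $b$ converge. We write $\bar b=\lim b$ and $\alpha=\min(1,1/\bar b)$. In limiting formulas $a$ stands for its limit. Constants $C$ do not depend on $s$.

Let us first solve the REM. Let $G_j$ be independent Gumbel variables, with density $k(t)=\exp(-t-e^{-t})$ and mean $\gamma$. Put

$$t_j=\lambda(X_j-c),\qquad \eta_j=t_j+G_j .$$

As is well known, the index of the largest $\eta_j$ is a sample from the Gibbs measure. Also $\max_j\eta_j$ has the law of $\ln Z-\lambda c+G$, with $G$ an independent Gumbel variable.

By *pure noise* we mean $y=g$, with the same $\lambda$ and $c$. Under pure noise, in any system, the mean density of the points $t_j$ and the mean number of $\eta_j$ above $h$ are

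$$\rho(t)=\frac M\lambda\phi\Big(c+\frac t\lambda\Big)=\rho(0)e^{-ct/\lambda-t^2/2\lambda^2},\qquad \Lambda(h)=\int\rho(t)\big[1-\exp(-e^{t-h})\big]dt . \tag{5}$$

By (4), $\int_{-\infty}^0e^t\rho(t)dt=e^a$. If $\bar b>1$, dominated convergence gives $\rho(t)\to e^a(1-\alpha)e^{-\alpha t}$. If $\bar b\le1$, then $\rho(0)\to0$, and only $t\to-\infty$ contributes to $\Lambda$. In both cases

$$\Lambda(h)\to\tau(h)\equiv\frac{\Gamma(2-\alpha)}{\alpha}e^{a-\alpha h},\qquad \Lambda(h)\le Ce^{-\alpha h/2}\quad(h\ge0). \tag{6}$$

For the last bound we estimate the bracket in (5) by $e^{t-h}$ when $t<0$ and by $e^{\alpha(t-h)/2}$ when $t>0$.

In the REM the variable $\zeta=\max_{j\ne I}\eta_j$ is independent of $\eta_I$, so

$$1-m=\Big\langle\Phi\Big(z+\frac{\zeta-G_I}{\lambda}\Big)\Big\rangle,\qquad \Pr(\zeta\le h)=\Big(1-\frac{\Lambda(h)}M\Big)^{M-1}\to e^{-\tau(h)} . \tag{7}$$

A variable $\zeta_\infty$ with this limit law satisfies

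$$\langle\zeta_\infty\rangle-\gamma=\frac{a+\chi(\bar b)}{\alpha},\qquad 
\chi(b)=\begin{cases}0,&b\le1,\\ \ln\big[b\,\Gamma(2-1/b)\big]+\gamma(1-1/b),&b\ge1.\end{cases} \tag{8}$$

Replacing $\zeta$ by $\max(\zeta,-L)$ increases the average in (7), and by (6) the new variable is uniformly integrable. We expand $\Phi$ to first order and then let $L\to\infty$. Since $\alpha\lambda\sim\min(s,\lambda)$, the REM has $1-m$ at most the right side of (9) below. Our main result is that no system does better.

**Theorem A.** *Let $s\to\infty$ with $z$ and $a$ in (4) bounded and with $b$ in a compact subset of $(0,\infty)$. Then, uniformly over all systems,*

$$1-m\ \ge\ \Phi(z)+\frac{\phi(z)}{\min(s,\lambda)}\big[a+\chi(b)+o(1)\big], \tag{9}$$

*with equality for the REM. Consequently, fix $\varepsilon\in(0,1)$ and put $z=\Phi^{-1}(\varepsilon)$. The largest size $M^*$ of a system with $m\ge1-\varepsilon$ satisfies, uniformly in such $b$,*

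$$\ln M^*=\tfrac12b(2-b)s^2+bsz-\ln\Phi\big(z+(1-b)s\big)-\chi(b)+o(1). \tag{10}$$

*The same formula holds if only the REM is allowed.*

To pass from (9) to (10), note that deleting the vector with the smallest probability of correct decoding does not decrease $m$. Hence it is enough to test the sizes with $a=-\chi(b)\pm\delta+o(1)$, for each $\delta>0$.

Let us now prove the lower bound (9). Let $g^\perp$ be the component of $g$ orthogonal to $\mathbf e_I$. Define

$$F(x)=\ln\sum_{j\ne I}e^{\lambda\,\mathbf e_j\cdot(g^\perp+x\mathbf e_I)},\qquad \hat F(x)=\ln\big(e^{\lambda x}+e^{F(x)}\big),\qquad q(x)=\big\langle e^{\lambda x-\hat F(x)}\big\rangle .$$

The random functions $F$ and $\hat F$ are convex and independent of $X_I$. Under pure noise the mean Gibbs weight of $I$ is $1/M$. Therefore

$$m=\int\phi(x-s)q(x)dx,\qquad M\int\phi(x)q(x)dx=1 . \tag{11}$$

The idea is to compare $F$ at three points. Near $x=0$ the annealed bound controls it from above. At the energies that dominate the second integral in (11), that identity controls it from below. Convexity then carries the lower bound to the planted energy $x\approx c$.

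We begin with the case $\bar b\le1$, which includes the whole neighbourhood of the triple point. Put

$$A_\infty=\ln M+\lambda^2/2,\qquad A(x)=A_\infty+\ln\Phi(x-\lambda),$$

so that $A(c)=\lambda c+a$. Fix $x\in[s-\ln s,\,c]$. Let $Y_0$ be standard normal, and let $Y_1$ be $N(\lambda,1)$ conditioned to be less than $x$. Take them independent of each other and of $F$. The annealed average and (11) give

$$D_0\equiv\hat F(Y_0)-A_\infty,\quad\langle e^{D_0}\rangle=1;\qquad D_1\equiv A(x)-\hat F(Y_1),\quad\langle e^{D_1}\rangle\le1 . \tag{12}$$

Write $\nu=\lambda-x$, whose positive part is $\nu_+=o(s)$. We use three elementary facts:

- $\phi(\nu)/\Phi(-\nu)\le1+\nu_+$;
- the density of $Y_1$ is at most $1+\nu_+$;
- if $\nu\ge0$, then $\Pr(x-Y_1>d)\le e^{-\nu d-d^2/2}$ for $d\ge0$.

The event $\mathcal G=\{|Y_0|\le\ln s,\ |Y_1-\min(\lambda,x)|\le\ln s\}$ has probability $1-o(1/s)$. On it $Y_0<Y_1<x$ and

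$$r\equiv\frac{x-Y_1}{Y_1-Y_0}=\bar r+o(1),\qquad \bar r=\frac1{\bar b}-1 .$$

Convexity gives $\hat F(x)\ge(1+r)\hat F(Y_1)-r\hat F(Y_0)$. Thus on $\mathcal G$

$$A(x)-\hat F(x)\le(1+r)D_1+rD_0+D_2,\qquad D_2\equiv r\,|\ln\Phi(-\nu)|\,1_{\mathcal G}. \tag{13}$$

The term $D_2$ is negligible. For $\nu<1$ it is at most $Ce^{-|\nu|}(|\nu|+\ln s)/s$. For $\nu\ge1$ it is at most $(C\nu/s)\,\nu(x-Y_1)$, where $\nu(x-Y_1)$ is dominated by a unit exponential variable. So $\langle e^{D_2}\rangle\to1$, uniformly in $x$.

We first use (13) for a tail bound. Write $x=c+t/\lambda$ with $t\le0$. The derivative of $\lambda x-A(x)$ is at least $\min(\lambda,x)-1\ge\lambda/2$, so $\lambda x-A(x)\le t/2-a$. Take $\theta=\bar b/4$, so that $\theta(2r+2)\le1$ on $\mathcal G$. A Gibbs weight is at most its own power $\theta$. Hence

$$q(x)\le\Pr(\mathcal G^c)+e^{\theta(t/2-a)}\big\langle1+e^{D_0}+e^{D_1}+e^{D_2}\big\rangle\le o(1/s)+Ce^{\theta t/2}. \tag{14}$$

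The range $x<s-\ln s$ contributes $o(1/s)$ to $m$. Using $q\le1$ for $t>L$, we obtain for every fixed $L>0$

$$\frac{\lambda}{\phi(z)}\big[1-m-\Phi(z)\big]\ge\int_{-L}^L\Big[1_{t>0}-q\Big(c+\frac t\lambda\Big)\Big]dt-Ce^{-\theta L/2}-o(1). \tag{15}$$

For the remaining integral take $Y_1$ and $D_1$ as defined at $x=c$. The density bound gives $\lambda(c-Y_1)\to\infty$ in probability. Together with (12) this shows

$$\lambda Y_1-\hat F(Y_1)=\lambda(Y_1-c)-a+D_1\to-\infty ,$$

so $\hat F(Y_1)-F(Y_1)\to0$ in probability.

Now fix $t$ and apply the convexity of $F$ at the points $Y_0$, $Y_1$ and $c+t/\lambda$. They are in increasing order with probability tending to one, and the new value of $r$ differs from the old one by a factor tending to one in probability. Since $F(Y_0)\le\hat F(Y_0)$, we get for each fixed $K>0$

$$F(c+t/\lambda)\ge\lambda c+a-D-o(1),\qquad D=(1+\bar r)\max(D_1,-K)+\bar r\max(D_0,-K). \tag{16}$$

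Here $o(1)$ is in probability. We could replace $r$ by $\bar r$ because the truncated variables are tight.

The variable $D$ does not depend on $t$ and is bounded below. By (12) and Jensen's inequality, $\langle D\rangle\le(1+2\bar r)e^{-K}$. From (16),

$$q(c+t/\lambda)\le\big\langle(1+e^{a-D-t})^{-1}\big\rangle+o(1).$$

For every real $d$ one has

$$\int_{-L}^L\Big[1_{t>0}-\frac1{1+e^{d-t}}\Big]dt=d+\ln\frac{1+e^{-d-L}}{1+e^{d-L}}\ge d-e^{d-L}.$$

Taking $d=a-D$, we see that the integral in (15) is at least $a-(1+2\bar r)e^{-K}-C_Ke^{-L}-o(1)$. We let $s$, then $L$, then $K$ tend to infinity. This proves (9) for $\bar b\le1$.

In the frozen case $\bar b>1$ the free energy of the competing levels fluctuates, and we need to control its whole distribution. We use the following inequality. If $X_j$ are jointly gaussian standard variables, $c_j\ge c_0>1$ and $S=\sum_j\Phi(-c_j)$, then

$$\Pr(X_j\le c_j\text{ for all }j)\ge e^{-S}-S^2/c_0-Se^{-c_0/4}. \tag{17}$$

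This is an approximate one-sided form of Šidák's inequality [12]. The two-sided form was applied to coverings in [13], and [8] gives an exact comparison for equal thresholds. We need unequal thresholds, so we prove (17) directly.

Let $R_{ij}$ be the correlations. Plackett's identity [14] states that the derivative of $\Pr(X_l\le d_l\text{ for all }l)$ in $R_{ij}$ is the density of $(X_i,X_j)$ at $(d_i,d_j)$, times the conditional probability of the other constraints.

Put $\delta=1/c_0$ and write $X=\sqrt{1-\delta}\,X'+\sqrt\delta\,X''$ with independent copies $X',X''$. Let $E_j=\{X_j>c_j\}$ and $p_j=\Pr(E_j|X')$. Given $X'$, interpolate linearly from the identity matrix to the correlation matrix of $X''$. Drop the terms with $R_{ij}\ge0$, and in the others bound the conditional probability by one. The result is

$$\Pr\Big(\bigcap_jE_j^c\,\Big|\,X'\Big)\ge\prod_j(1-p_j)-\sum_{i<j,\ R_{ij}<0}\big[p_ip_j-\Pr(E_i\cap E_j|X')\big]. \tag{18}$$

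Let $\Psi(r)$ be the probability that two standard normals with correlation $r$ exceed $c_i$ and $c_j$ respectively. The mean of the bracket in (18) is $\Psi((1-\delta)R_{ij})-\Psi(R_{ij})$. For $r\le0$, with $\kappa=1/(1-r^2)$,

$$\Psi'(r)=\frac{\sqrt\kappa}{2\pi}\exp\Big[-\kappa\Big(\frac{c_i^2+c_j^2}2+|r|c_ic_j\Big)\Big].$$

This decreases with $|r|$, so $\Psi$ is convex on $[-1,0]$. The mean of the bracket is therefore at most $\delta\Psi(0)$, and the mean of the sum is at most $\delta S^2$.

The product in (18) is at least $e^{-\sum p_j}-\sum p_j^2$, and $\langle e^{-\sum p_j}\rangle\ge e^{-S}$. Finally, if $U_1,U_2$ are standard normals with correlation $1-\delta$, then

$$\langle p_j^2\rangle=2\Pr(U_2>U_1>c_j)\le2\Phi(-c_j)\Phi\big(-c_0\sqrt{\delta/2}\big)\le\Phi(-c_j)e^{-c_0/4}.$$

This proves (17).

Let us return to our system, now with $\bar b>1$. Put

$$W(t)=F(c+t/\lambda)-\lambda c,\qquad V(t,h)=\big\langle\exp(-e^{W(t)-h})\big\rangle .$$

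Thus $V(t,h)$ is the probability that $\eta_j\le h$ for all $j\ne I$, given $t_I=t$. Let $U(h)$ be the distribution function of $\max_j\eta_j$ under pure noise. Then

$$1-U(h)=\int_h^\infty dh'\int\rho(t)k(h'-t)V(t,h')\,dt . \tag{19}$$

We need two estimates, for fixed $h$ and fixed $t'<t$:

$$U(h)\ge e^{-\tau(h)}-o(1),\qquad V(t,h)\le V(t',h)+o(1). \tag{20}$$

For the first, condition on the $G_j$ and use (17) with $c_j=c+(h-G_j)/\lambda$. Since $\rho(0)$ is bounded, $\ln M\le s^2/2+O(s)$. Hence with probability tending to one $\max_j G_j\le0.6s^2$, and then all $c_j\ge s/3$. The sum $S$ has mean $\Lambda(h)$, so it is tight, and the error terms in (17) vanish in probability. Thus $U(h)\ge\langle e^{-S}\rangle-o(1)\ge e^{-\Lambda(h)}-o(1)$.

For the second, use convexity at the points $Y_0$, $c+t'/\lambda$ and $c+t/\lambda$. On the event $|Y_0|\le\ln s$ it gives

$$W(t)\ge(1+r)W(t')-r\big[\hat F(Y_0)-\lambda c\big],\qquad 0<r=O(s^{-2}).$$

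The bracket has the law of $\ln Z-\lambda c$ under pure noise, so by (6) it is bounded above in probability. The function $\exp(-e^{W-h})$ changes by $o(1)$, uniformly in $W$, when $W$ is replaced by $(1+r)W-o(1)$. This proves (20).

We can now bound the error probability. It equals

$$1-m=\frac{\phi(z)}\lambda\int w(h)\,dh,\qquad w(h)=\int\frac{\phi(z+t/\lambda)}{\phi(z)}\,k(h-t)\big[1-V(t,h)\big]dt . \tag{21}$$

Consider first the range $h<-L$. The term without $V$ contributes to $1-m$ the amount

$$\Big\langle\Phi\Big(z-\frac{L+G}\lambda\Big)\Big\rangle=\Phi(z)-\frac{\phi(z)}\lambda\big[L+\gamma+o(1)\big]. \tag{22}$$

The term with $V$ lowers $\int w$ by at most $Ce^{-L/(2b)}$. Indeed, for $t<-L/2$ we use $\phi(z+t/\lambda)/\phi(z)=e^{t/b}\rho(t)/\rho(0)$ and the fact that the total integral in (19) is one. For $t>-L/2$ we use $V\le1$ and $\int_{-L/2}^\infty\exp(-e^{L+t})dt\le e^{-L/2}$.

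Consider next the range $h>-L$. Let $\tilde G$ have the density $\tilde k(t)=e^{\alpha t}k(t)/\Gamma(1-\alpha)$. It can be coupled so that $\tilde G\ge G$. By (20) and dominated convergence,

$$w(h)=1-\langle V(h-G,h)\rangle+o(1)\ge1-\langle V(h-\tilde G,h)\rangle-o(1).$$

The kernel $\rho(t)k(h'-t)$ tends pointwise to $\alpha\tau(h')\tilde k(h'-t)$. By (6) and Scheffé's lemma it also converges in $L^1$ on $\{h'>h\}$. So (19) and (20) give

$$\mathcal L(h)\equiv\int_h^\infty\alpha\tau w\,dh'\ \ge\ \Lambda(h)-1+U(h)-o(1)\ \ge\ \int_h^\infty\alpha\tau\,(1-e^{-\tau})\,dh'-o(1). \tag{23}$$

The last integral equals $\tau(h)-1+e^{-\tau(h)}$. Since $(1/\tau)'=\alpha/\tau$, for any nonnegative $w$

$$\int_{-L}^\infty w\,dh=\frac{\mathcal L(-L)}{\alpha\tau(-L)}+\int_{-L}^\infty\frac{\mathcal L(h)}{\tau(h)}dh .$$

Fatou's lemma and (23) now yield

$$\liminf\int_{-L}^\infty w\,dh\ge\int_{-L}^\infty(1-e^{-\tau})\,dh\ge L+\langle\zeta_\infty\rangle . \tag{24}$$

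We insert (22) and (24) in (21), let $L\to\infty$ and use (8). This proves (9) for $\bar b>1$ and completes the proof of Theorem A.

Let us see what the theorem says in the variables of [4]. Take $M=2^N$ and $J_0=\sqrt{\ln2}+u/\sqrt N$ with fixed $u$. On the FM–SG boundary, with fixed $\beta>2\sqrt{\ln2}$ and $\alpha=2\sqrt{\ln2}/\beta$, the supremum over all systems is

$$\sup m=\Phi(\sqrt2u)+\frac{\phi(\sqrt2u)}{\sqrt{2N\ln2}}\Big[\tfrac12\ln(4\pi N\ln2)-\ln\Gamma(1-\alpha)-\gamma(1-\alpha)+o(1)\Big]. \tag{25}$$

The first term is the error function of [4]. Neither this term nor the two following orders can be improved. On the Nishimori line $\beta=2J_0$ the logarithm disappears:

$$\sup m=\Phi(\sqrt2u)-\frac{\phi(\sqrt2u)}{\sqrt{2N\ln2}}\Big[u^2+\ln\Phi(-\sqrt2u)+o(1)\Big]. \tag{26}$$

At the triple point itself this is $\frac12+(1+o(1))\sqrt{\ln2/(4\pi N)}$.

Now suppose that all $\mathbf e_i\cdot\mathbf e_j\ge0$, as in every generalized REM. Then no limit is needed. The function $F$ is nondecreasing, so $V(t,h)$ is nonincreasing in $t$. Put $\ell(t)=e^{sx-s^2/2}$ with $x=c+t/\lambda$, for any fixed $c$. Let $\bar\ell(h)$ be the mean of $\ell$ under the density proportional to $\rho(t)k(h-t)$. Chebyshev's inequality for oppositely monotone functions, together with (19), gives

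$$Mm=\iint\ell(t)\rho(t)k(h-t)V(t,h)\,dt\,dh\le\int\bar\ell(h)\,dU(h). \tag{27}$$

For the REM this is an equality, because $V$ does not depend on $t$. The function $\bar\ell$ is the same for all systems, and it is nondecreasing because $k$ is log-concave. Slepian's inequality [14], applied given the $G_j$, shows that $U\ge U_{\rm REM}$. We have proved the following.

**Theorem B.** *If all correlations $\mathbf e_i\cdot\mathbf e_j$ are nonnegative, then $m\le m_{\rm REM}$ for every $M$ and all $s,\lambda>0$.*

The sign condition cannot be dropped. For $M=2$ and $\lambda\to\infty$, opposite vectors give $m\to\Phi(s)$, while orthogonal ones give $m\to\Phi(s/\sqrt2)$.

Let us finally show that the loss of the logarithm in (26) persists for codes of finite rate. Fix $P>0$. A code consists of $x_1,\dots,x_M\in\mathbb R^n$, either with $|x_j|^2\le nP$ or with $x_j\in\{\pm\sqrt P\}^n$. We observe $y=x_I+g$ and use the weights $e^{-|y-x_j|^2/2}$, which corresponds to the Nishimori temperature. Let $\omega$ be the normalized weight of $I$, and let $m=\langle\omega\rangle$.

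For the two classes of codes define, respectively,

$$\psi(y)=\frac{P|y|^2}{2(1+P)}-\frac n2\ln(1+P),\qquad \psi(y)=\sum_{i=1}^n\Big[\ln\cosh(\sqrt Py_i)-\frac P2\Big].$$

Thus $e^\psi$ is the mean of $e^{x\cdot y-|x|^2/2}$ over a gaussian $x$ with variance $P$ per coordinate, or over a uniform binary $x$. In both cases $0\le\nabla^2\psi\le P$. Put

$$\iota_j(y)=x_j\cdot y-\tfrac12|x_j|^2-\psi(y),\qquad f=\ln\frac1M\sum_je^{\iota_j},\qquad \omega=e^{\iota_I-\ln M-f}. \tag{28}$$

When $|x_I|^2=nP$, the variable $\iota_I$ has the law of a sum of $n$ independent identically distributed terms with finite moments. Their mean $\mathsf C$ and variance $\mathsf V>0$ are the capacity and the dispersion of the channel. From here on, constants depend only on $P$.

**Theorem C.** *For either class of codes, at the Nishimori temperature and uniformly in $M$,*

$$\sup m=\Phi\Big(\frac{n\mathsf C-\ln M}{\sqrt{n\mathsf V}}\Big)+O(n^{-1/2}). \tag{29}$$

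*Hence, for fixed $\varepsilon\in(0,1)$, the largest code with $m\ge1-\varepsilon$ has*

$$\ln M=n\mathsf C+\sqrt{n\mathsf V}\,\Phi^{-1}(\varepsilon)+O(1).$$

Under the power constraint, zero temperature decoding achieves an additional $\frac12\ln n$ [6]. So sampling from the posterior loses this term for every code.

We may assume that $n$ is large. The lower bound in (29) is the argument of [10], combined with a density bound that appears in [15]. Choose the codewords independently and uniformly from the sphere of radius $r_0=\sqrt{nP}$, or from the binary cube.

For the cube, the mean of $e^{\iota_j(y)}$ over $x_j$ is one. For the sphere it is at most a constant $K$. To see this, let $H(r)$ be the mean of $e^{x\cdot y-|x|^2/2}$ over $|x|=r$. The function $\ln H(r)+r^2/2$ is convex, so $H(r_0+d)+H(r_0-d)\ge2e^{-d^2/2}H(r_0)$. The length of the gaussian $x$ has density bounded below on $[r_0-1,r_0+1]$, and therefore $H(r_0)\le Ke^{\psi(y)}$.

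By Jensen's inequality, the average of $m$ over these codes is at least $\langle(1+KMe^{-\iota_I})^{-1}\rangle$. This is the probability that $\iota_I-\ln(KM)$ exceeds an independent logistic variable. The Berry–Esseen theorem gives the lower bound.

For the upper bound take any code. Since $\omega\le1$,

$$m\le\Pr(\iota_I\ge\ln M)+\big\langle\omega^{1/8}\,1_{\iota_I<\ln M}\big\rangle . \tag{30}$$

Berry–Esseen bounds the first term by the right side of (29). Shorter codewords do not change this. Indeed, under the power constraint

$$\iota_I=n\mathsf C+\frac{|x_I+g|^2}{2(1+P)}-\frac{|g|^2}2 .$$

Stretching $x_I$ to length $r_0$ does not decrease this unless the component of $g$ along $x_I$ is below $-r_0/2$, which is exponentially unlikely.

It remains to show that the second term in (30) is $O(n^{-1/2})$. Put $\delta=n^{-1/2}$ and $v=\nabla\iota_I=x_I-\nabla\psi$. We claim that

$$\langle e^{-f}\rangle=1,\qquad \big\langle e^{-\delta\,\nabla f\cdot v/2}\big\rangle\le C . \tag{31}$$

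The first identity holds because $e^f$ is the density of $y$ relative to a probability measure. The second bound is a positivity property of overlaps, similar in spirit to Talagrand's positivity principle [16]. We prove it by the same convexity argument as before.

Split the observation in two, using independent standard gaussian vectors $g',g''$:

$$y'=(1-\delta)x_I+\sqrt{1-\delta}\,g',\qquad y=y'+\delta x_I+\sqrt\delta\,g'' .$$

Then $y'/(1-\delta)=y+\sqrt{\delta/(1-\delta)}\,\tilde g$, where $\tilde g$ is standard gaussian and independent of $(I,y)$. Put $\mu=\nabla\psi(y'/(1-\delta))$ and

$$y''=(y-y'-\delta\mu)/\sqrt\delta=g''+\sqrt\delta\,(x_I-\mu).$$

Given $y'$, the density of $y''$ relative to the standard gaussian measure is

$$\Omega(y'')=\sum_j\Pr(I=j|y')\exp\Big[\sqrt\delta\,(x_j-\mu)\cdot y''-\tfrac\delta2|x_j-\mu|^2\Big].$$

Hence $\langle\Omega(g'')\rangle=\langle1/\Omega(y'')\rangle=1$. The function $\ln\Omega$ is convex. Its gradient at $y''$ is $\sqrt\delta\,(\bar x-\mu)$, where $\bar x=\nabla f(y)+\nabla\psi(y)$ is the posterior mean of $x_I$. Convexity and the Cauchy–Schwarz inequality give

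$$\Big\langle\exp\Big[-\tfrac\delta2(\bar x-\mu)\cdot(x_I-\mu)\Big]\Big\rangle\le\Big\langle\sqrt{\Omega(g'')/\Omega(y'')}\Big\rangle\le1 . \tag{32}$$

With $\Delta=\mu-\nabla\psi(y)$, the scalar product in (32) is $(\nabla f-\Delta)\cdot(v-\Delta)$. Average it over $\tilde g$. The mean of $|\Delta|^2$ is at most $C\delta n$. Under the power constraint the mean of $\Delta$ is zero. In the binary case this mean has length at most $C\delta\sqrt n$ by Taylor's formula, while $|\nabla f|$ and $|v|$ are at most $2\sqrt{nP}$. In both cases the average is at most $\nabla f\cdot v+C\delta n$. Since $\delta^2n=1$, Jensen's inequality turns (32) into the second bound of (31).

Now, for given $I$, consider the maps $T_t(y)=y+t\delta v(y)$ with $0\le t\le1$. They are diffeomorphisms once $\delta P\le\frac12$. For any nonnegative function $Q$ of $(I,y)$, a change of variables gives $\langle Q(y)\rangle=\langle Q(T_ty)J_t\rangle$, where

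$$J_t=e^{-t\delta\,g\cdot v-t^2\delta^2|v|^2/2}\det(1+t\delta\nabla v)\le J\equiv1+e^{-\delta(g\cdot v-{\rm div}\,v)} .$$

The function $f+\psi$ is convex and $0\le\nabla^2\psi\le P$. Therefore, with $d_-=\max(-d,0)$,

$$f(T_ty)\ge f(y)-\delta(\nabla f\cdot v)_--\frac{P|v|^2}{2n},\qquad \frac d{dt}\iota_I(T_ty)\ge\frac{\delta|v|^2}2 .$$

We take $Q=\omega^{1/8}1_{\iota_I<\ln M}$, use (28), and integrate over $t\in[0,1]$:

$$\langle Q\rangle\le\Big\langle e^{-f/8}\cdot e^{\delta(\nabla f\cdot v)_-/8}\cdot Je^{P|v|^2/(16n)}\min\Big(1,\frac{16}{\delta|v|^2}\Big)\Big\rangle . \tag{33}$$

By (31), the first two factors are bounded in $L^4$. The remaining factor does not involve the other codewords.

Under the power constraint, $v=(x_I-Pg)/(1+P)$ and

$$g\cdot v-{\rm div}\,v=\frac{x_I\cdot g-P(|g|^2-n)}{1+P}.$$

In the binary case, the $v_i^2$ are bounded, positive, independent and identically distributed, and $g\cdot v-{\rm div}\,v$ is a sum of $n$ independent centered terms with uniformly gaussian tails.

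In both cases $J$ and $e^{|v|^2/n}$ have bounded moments of each fixed order for large $n$. Also $|v|^2\ge n/C$ outside an event of exponentially small probability. So the remaining factor in (33) has $L^2$ norm $O(n^{-1/2})$. Hölder's inequality gives $\langle Q\rangle=O(n^{-1/2})$, and Theorem C is proved.

We see that, in the critical window, the magnetization of the REM is extremal through order $N^{-1/2}$ among all systems (2), at every fixed positive temperature. Two questions remain. We have not determined the constant term in Theorem C. It would also be interesting to know whether the regular simplex maximizes $m$ exactly at every temperature, as it does at zero temperature [8]. Theorem B excludes all competitors with nonnegative correlations that would beat the REM, and Theorem A shows that any gain over the REM in $\ln M$ tends to zero.

**References**

[1] N. Sourlas, Nature 339 (1989) 693.

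[2] B. Derrida, Phys. Rev. B 24 (1981) 2613.

[3] *Finite size corrections on the boundary between the spin-glass and the ferromagnetic phases of Derrida's model*, arXiv:cond-mat/9601092.

[4] D. B. Saakian, *Multiscaling at ferromagnetic-spin glass transition point of Random Energy Model and complexity*, arXiv:cond-mat/0004406.

[5] Y. Polyanskiy, H. V. Poor, S. Verdú, IEEE Trans. Inf. Theory 56 (2010) 2307; 57 (2011) 4880.

[6] V. Y. F. Tan, M. Tomamichel, IEEE Trans. Inf. Theory 61 (2015) 2430.

[7] R. C. Yavas, V. Kostina, M. Effros, arXiv:2203.01418. See also *Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint*, arXiv:2612.29212.

[8] A. Mulgund, *Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture*, arXiv:2607.14087; also arXiv:2609.28452.

[9] P. Ruján, Phys. Rev. Lett. 70 (1993) 2968.

[10] M. H. Yassaee, M. R. Aref, A. Gohari, *A technique for deriving one-shot achievability results in network information theory*, Proc. ISIT 2013.

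[11] J. Scarlett, A. Martinez, A. Guillén i Fàbregas, *The likelihood decoder: error exponents and mismatch*, Proc. ISIT 2015; J. Liu, P. Cuff, S. Verdú, *On α-decodability and α-likelihood decoder*, Proc. Allerton 2017.

[12] Z. Šidák, J. Amer. Statist. Assoc. 62 (1967) 626.

[13] S. Hoehner, G. Kur, arXiv:2501.10607.

[14] R. L. Plackett, Biometrika 41 (1954) 351; D. Slepian, Bell Syst. Tech. J. 41 (1962) 463.

[15] E. MolavianJazi, J. N. Laneman, IEEE Trans. Inf. Theory 61 (2015) 6719.

[16] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II, Springer, 2011.
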